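# Learning When to Update from One Bit per Cycle: Tight Regret for Timing Bandits with Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Wang, Su and Chen cast the timing of machine learning model updates as a bandit problem whose $K$ arms are the possible inter-update times. Their algorithm records the degradation cost of every slot and has regret $\tilde O(\sqrt{KT})$ over $T$ slots. We strengthen this theorem in both its rate and its feedback requirement. Suppose that between two updates the operator may evaluate the model in at most $m$ slots and may keep at most $b$ bits about the outcomes. For $T$ at least polynomial in $K$, we prove that the minimax regret is

$$\Theta\left(\sqrt{T\left(\frac Km+\log K+\frac{\log^3K}{b}\right)}\right)$$

for every $m$ and $b$. Thus one evaluation per update already gives the rate $\sqrt{KT}$. One well-chosen bit per update gives $\sqrt T\log^{3/2}K$, and order $\log^2K$ bits are necessary and sufficient to match unrestricted feedback. The main tool is a randomized search for the minimum of a sequence of noisy partial sums, whose cost has no surplus logarithmic factor.

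## I. Introduction

A deployed learning model loses accuracy as data drift, and retraining it is expensive. Lin et al. [1] study how to balance these two costs when the law of degradation is unknown. In their *consecutive* bandit, pulling arm $k$ keeps the model for $k$ slots and reveals its costs at ages $1,\dots,k$. Their main result [1, Thm. 4] is a regret bound of $\tilde O((C+M)\sqrt{KT})$, where $M$ bounds the degradation cost and $C$ bounds the update cost. They also show that regret $\Omega(K\sqrt T/\log K)$ is unavoidable if a pull returns only one sample of the pulled arm's normalized cost [1, Prop. 3]. They leave the fundamental limits of the consecutive problem open.

The feedback behind their upper bound is itself costly. Measuring a model's error requires labelled data, and the measurements may have to be sent from a remote device. We therefore determine the best possible regret under every budget of evaluations and bits. Our **contributions** are as follows.

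▷ In Sec. III, we add the two budgets to the model of [1]. The original problem is the case $m=K$, $b=\infty$.

▷ In Sec. IV-A, we prove a lower bound for every budget. It holds under all the monotonicity assumptions of [1].

▷ In Sec. IV-B, we give an algorithm that matches this bound up to an absolute constant. Even with one bit per update, its leading term replaces the factor $\sqrt K$ in [1] by $\log^{3/2}K$ and contains neither $C$ nor $\log T$.

**TABLE I:** Regret for large $T$, with $M=1$ and $C=O(1)$.

| Result | Evaluations per update | Feedback kept per update | Regret |
|---|---|---|---|
| [1, Thm. 4] | all slots | all costs | $\tilde O(\sqrt{KT})$ |
| This work | $1$ | $1$ bit | $\Theta(\sqrt{KT})$ |
| This work | up to $K$ | $1$ bit | $\Theta(\sqrt T\log^{3/2}K)$ |
| This work | order $K/\log K$ | order $\log^2K$ bits | $\Theta(\sqrt{T\log K})$ |

## II. Related Work

The closest work is [1], whose model and benchmark we use. Its rule of pulling the longest surviving period also appears in Zheng, Shroff and Mohapatra [2], on the timing of security updates. Update and replacement intervals have also been learned for age-of-information costs [3] and for block replacement [4]. With unrestricted feedback, a long cycle averages many independent costs, and the confidence intervals of [1] do not use this fact. We therefore take $\tilde O(\sqrt T)$ with full feedback as the benchmark. Our contribution is that this rate survives with one bit per cycle, together with the exact price of each budget.

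Bandits with few bits per reward are studied in [5], [6]. There, one scalar reward is compressed. Here one bit must replace up to $K$ observations that inform up to $K$ arms. Trade-offs of the form $\sqrt{KT/m}$ are known for prediction with limited advice [7], where all actions take the same time.

Several of our tools come from elsewhere. One-bit mean estimation by localization and refinement appears in [8]. We use noisy knockout tournaments [9], the dyadic estimation of partial sums from continual counting [10], and filtering against a random sample in the spirit of [11]. We linearize ratios as in [12] and choose confidence levels as in MOSS [13]. The lower bound uses the information inequality for quantized samples of [14]. We prove the forms we need. The new ingredients are the routine Solve in Appendix D and the matching multiscale instances in Appendix B.

## III. Model and Problem Formulation

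### A. System Model

**Freshness.** A new model has age one, and its age grows by one per slot. It must be updated at age $K\ge2$ at the latest. A *cycle* of length $k$, also called a pull of arm $k$, consists of $k$ slots followed by an update.

**Degradation Cost.** A slot of age $j$ has a cost drawn from an unknown law on $[0,M]$ with mean $g_j$, independently of all other slots. For $m>1$ we use this independence within a cycle, whereas the proof in [1] needs it only across cycles.

**Update Cost.** An update at age $k$ has a known cost $C(k)\in[0,C]$.

In [1], both $g_j$ and $C(k)$ are non-decreasing. Our upper bound needs neither assumption, and our lower bound satisfies both.

### B. Problem Formulation

Fix $m\in[K]$ and $b\in\{1,2,\dots,\infty\}$. Before each cycle, an *$(m,b)$-policy* uses its past messages and its own randomness to choose:

- an arm $k$;
- at most $m$ ages in $[k]$ to monitor;
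- a map from the costs at those ages to $\{0,1\}^b$.

The value of this map is the cycle's *message*, and the policy observes nothing else. For $b=\infty$ the message consists of the monitored costs. As in [1], the horizon $T$ is known and the goal is to minimize the expected total cost $ALG(T)$.

### C. Optimal Solution and Performance Metrics

Put

$$\beta_k=\sum_{j\le k}g_j,\qquad \mu_k=\frac{\beta_k+C(k)}k,\qquad \lambda=\mu_{k^*}=\min_k\mu_k .$$

Updating with period $k^*$ minimizes the long-run average cost [1, Thm. 1]. Let $OPT(T)$ be its expected cost over $T$ slots. The regret is $R(T)=ALG(T)-OPT(T)$. Our bounds are stated in terms of

$$\Phi=\frac Km+\log K+\frac{\log^3K}b .$$

All implied constants are absolute.

## IV. Algorithm and Regret Analysis

### A. The Consecutive Bandit with Limited Feedback

Let $k(t)$ be the arm of the cycle containing slot $t$, and let $\tilde R(T)=\mathbb E\sum_{t\le T}(\mu_{k(t)}-\lambda)$.

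**Lemma 1.** *We have $|R(T)-\tilde R(T)|\le2(MK+C)$.*

The proof is in Appendix A.

**Challenges.** The algorithm of [1] refreshes the estimate of every surviving arm after each pull, which one bit cannot do. Moreover, information about age $j$ requires pulling an arm $k\ge j$. The learner must therefore maintain an arm that is both nearly optimal and at least as long as $k^*$. The next result shows what each budget must cost.

**Proposition 2.** *There are constants $c_0,c_1>0$ such that, for every $K\ge2$, some non-decreasing update cost with $C\le M$ has the following property. For all $m$, $b$ and $T\ge c_0K^8$, every $(m,b)$-policy has $R(T)\ge c_1M\sqrt{T\Phi}$ on some instance with non-decreasing means.*

The proof is in Appendix B.

### B. Our Proposed Algorithm

We rescale costs so that $M=1$. Put $L=1+\lceil\log_2K\rceil$ and $\Lambda=\log^2(KT)$.

A *window* is an interval $J$ of ages, and its value is $g(J)=\sum_{j\in J}g_j$. A *round of precision $s$* takes disjoint windows and returns an estimate of each value. Given the history before the round, each estimate must be unbiased with variance at most $s^2$.

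**Lemma 3.** *Consider a round of precision $s$ on $\nu$ windows in $[1,q]$, with total length at most $W$ and individual lengths at most $d$. An $(m,b)$-policy can carry it out with*

$$O\left(\frac{W/b+(1+q/m)\,d}{s^2}+\nu\Lambda\right)$$

*pulls of arm $q$. The guarantee holds for all rounds of an idealized run, which agrees with the actual run over all $T$ slots with probability at least $1-1/T$.*

The proof is in Appendix C. The lemma makes nearby arms cheap to compare, because they differ by a short window.

We exploit this through an abstract search problem. Let $f:[n]\to\mathbb R$ be unknown, where $n\le2^L$ is a power of two. A round now estimates the differences $f(j)-f(i)$ over disjoint intervals $(i,j]$. Its *volume* is the total length of these intervals divided by $s^2$. Its *span* is their maximum length divided by $s^2$. Both quantities are summed over rounds.

**Lemma 4.** *For $\varepsilon>0$ and $0<\delta\le1/2$, there is a search returning $\hat\imath$ such that, with probability at least $1-\delta$,*

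$$f(\hat\imath)\le\min f+8\varepsilon,\qquad\text{and}\qquad \hat\imath\ge i\ \text{ whenever }f(i)\le\min f+4\varepsilon. \tag{1}$$

*Every round has $s\le\varepsilon$. On every run, the volume is $O(L^2n\varepsilon^{-2}\log^2(2/\delta))$ and the span is $O(n\varepsilon^{-2}\log^2(2/\delta))$.*

The proof is in Appendix D. A tournament that divides its tolerance equally among $L$ levels has volume of order at least $L^3n/\varepsilon^2$. We save a factor $L$ by measuring very accurately at only a few random levels.

Algorithm 1 divides the arms into groups $[N,\lfloor37N/36\rfloor]\cap[K]$. The first group has $N=1$, and each later group starts just after the previous one. There are $O(L)$ groups, and their left ends sum to $O(K)$. Each group keeps an index and a *ceiling*, which is the only arm it pulls. For a sufficiently large constant $c$, set

$$\Delta_p=2^{-p},\qquad \Delta_*=\min\{1/2,\sqrt{\Phi/T}\},\qquad \delta_p=\tfrac12\min\{1,(\Delta_*/\Delta_p)^2\},$$

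$$\phi_N=1+\frac Nm+\frac{L^2}b,\qquad n_{N,p}=\left\lceil c\left(\frac{\phi_N}{N\Delta_p^2}+\frac{\Lambda L^2}{\Delta_p}\right)\log^2\frac2{\delta_p}\right\rceil. \tag{2}$$

To *evaluate* arm $k$ in phase $p$, run $2\lceil\log(2/\delta_p)\rceil+1$ rounds of precision $N\Delta_p/10$ on the window $[1,k]$. Take the median $\hat\beta_k$ and set $\hat\mu_k=(\hat\beta_k+C(k))/k$.

**Algorithm 1: Ceiling Search**

1. In each group, let the ceiling be the largest arm with $C(k)/k\le1+\min_lC(l)/l$. Discard groups with no such arm. Give the others index $-\infty$ and phase counter $0$.
2. Until slot $T$, select a group of smallest index. Let $N$, $q$ and $p$ be its left end, ceiling and counter, and put $\varepsilon=N\Delta_p/12$. Pull arm $q$ exactly $n_{N,p}$ times, using the messages for steps (a)–(d).
   - (a) Evaluate $q$, and put $G(k)=C(k)-\hat\mu_qk$.
   - (b) Cut $[N,q]$ into cells of $w=\lfloor\varepsilon\rfloor+1$ consecutive arms, the last possibly shorter. In each cell, keep the largest arm whose $G$-value is within $2\varepsilon$ of the cell's minimum.
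   - (c) List these arms as $x_1\le\dots\le x_n$, repeating the last until $n$ is a power of two. Apply Lemma 4 with $(\varepsilon,\delta_p)$ to $f(i)=\beta_{x_i}+G(x_i)$, and put $q'=x_{\hat\imath}$.
   - (d) Evaluate $q'$.
   - (e) If $\hat\mu_{q'}\le\hat\mu_q+3\Delta_p$, set the ceiling to $q'$ and the index to $\hat\mu_{q'}-2\Delta_p$. Otherwise keep $q$ and set the index to $\hat\mu_q-2\Delta_p$. Increase $p$ by one.

**Theorem 5.** *For all $K\ge2$, $T$, $m$ and $b$, Algorithm 1 is an $(m,b)$-policy with*

$$R(T)=O\left(M\sqrt{T\left(\frac Km+\log K+\frac{\log^3K}b\right)}+MK\log^7K+C\right).$$

*Consequently, for $T\ge c_0K^8$, the minimax regret of $(m,b)$-policies over instances with $C\le M$ is $\Theta(M\sqrt{T\Phi})$.*

The proof is in Appendix E.

**Remark.** For $K\le T$, the weakest case $m=b=1$ already implies the bound of [1, Thm. 4]. There is no conflict with [1, Prop. 3], where the single observation is prescribed rather than chosen by the learner.

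## V. Conclusion

We determined the minimax regret of timing bandits, up to a constant factor, for every per-cycle budget of evaluations and bits. Scarce evaluations cost a polynomial factor in $K$, whereas scarce bits cost at most a factor $\log K$. The results are theoretical, and we report no simulations. We have not optimized the constants, which are large, or the additive term and the threshold $K^8$. The exact regret at shorter horizons remains open.

## Appendix

### A. Proof of Lemma 1

A completed cycle of arm $k$ has expected cost $k\mu_k$. Only the last cycle can contribute differently to $ALG(T)$ and to $\mathbb E\sum_t\mu_{k(t)}$, and both contributions lie in $[0,MK+C]$. The same argument compares $OPT(T)$ with $T\lambda$. ∎

### B. Proof of Proposition 2

Take $M=1$. The base instance has Bernoulli costs $X_j$ with

$$g_j=\frac12-\frac{K-j}{4K^2},\qquad C(k)=\sum_{j\le k}\left(\frac12-g_j\right).$$

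Then $C(\cdot)$ is non-decreasing and at most $1$, and every $\mu_k$ equals $1/2$. Instance $\theta$ has means $g+\theta$, so that $\mu_k=1/2+k^{-1}\sum_{j\le k}\theta_j$. Every perturbation below has $\|\theta\|_1=O(K^2/\sqrt T)$. For large $c_0$, the means therefore remain non-decreasing and $T\|\theta\|_1^4$ is as small as we wish.

Let $P_\theta$ be the law of the policy's randomness and the messages of all cycles started by slot $T$. Pinsker's inequality gives the following criterion.

(∗) *Suppose that a set $I$ of arms occupies at most $T/2$ slots in expectation under $P_0$, that all arms outside $I$ have gap at least $\Delta$ under $\theta$, and that $\mathrm{KL}(P_0\|P_\theta)\le1/8$. Then $\tilde R(T)\ge\Delta T/4$ under $\theta$.*

**Information in one message.** Condition on the history and on the choices for one cycle. Let $Y$ be its message and $\mathcal O$ its set of monitored ages. Put

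$$S_j=\frac{X_j-g_j}{g_j(1-g_j)},\qquad z=\mathbb E_0[S\mid Y].$$

Then $|S_j|\le3$, and $z_j=0$ for $j\notin\mathcal O$. The likelihood ratio of $Y$ is

$$\rho=\mathbb E_0\Big[\prod_j(1+\theta_jS_j)\,\Big|\,Y\Big]=1+\langle\theta,z\rangle+O(\|\theta\|_1^2)\ge\tfrac12 .$$

Since $\mathbb E_0\rho=1$, we have $\mathbb E_0[-\log\rho]\le\mathbb E_0(\rho-1)^2$. The chain rule gives

$$\mathrm{KL}(P_0\|P_\theta)\le2\,\mathbb E_0\sum_{\text{cycles}}\langle\theta,z\rangle^2+\frac1{16}. \tag{3}$$

For each cycle,

$$\mathbb E_0\langle\theta,z\rangle^2\le9\sum_{j\in\mathcal O}\theta_j^2,\qquad \mathbb E_0\|z\|^2\le13b. \tag{4}$$

The first bound follows from Jensen's inequality and independence. For the second, every unit vector $u$ has $\mathbb E_0e^{t\langle u,S\rangle}\le e^{9t^2/2}$. Hence $t\langle u,z(y)\rangle\le9t^2/2+\log(1/P_0(Y=y))$. Optimizing over $t$ and $u$ gives $\|z(y)\|^2\le18\log(1/P_0(Y=y))$, and the entropy of $Y$ is at most $b\log2$.

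Below, $c'$ denotes a sufficiently small constant.

**Bounded $K$.** If $K<2^{40}$, then $\Phi=O(1)$. One of the sets $\{1\}$ and $\{2,\dots,K\}$ occupies at most $T/2$ slots in expectation. Take $\theta=\pm c'T^{-1/2}(e_1-e_2)$, with the sign that makes this set optimal. Then (3), (4) and (∗) give $\tilde R=\Omega(\sqrt T)$. From now on, let $L_0=\lfloor\log_2K\rfloor\ge40$.

**The term $K/m$.** Take two disjoint intervals of length $2\lfloor K/8\rfloor$ in $(K/2,K]$. One of them, $I$, occupies at most $T/2$ slots in expectation. Let $\theta$ be $-\gamma$ on the first half of $I$, $+\gamma$ on the second half, and zero elsewhere. Arms outside $I$ have gap at least $\gamma/16$.

At most $2T/K+1$ cycles reach $I$, so the expected sum in (3) is $O(m\gamma^2T/K)$. Choosing $\gamma=c'\sqrt{K/(mT)}$ gives $\tilde R=\Omega(\sqrt{KT/m})$.

**The term $\log K$.** Let $n_i$ count the cycles longer than $2^i$. Then $\sum_i2^in_i\le2(T+K)\le4T$. Hence some $i$ with $L_0/2\le i<L_0$ satisfies

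$$N\,\mathbb E_0n_i\le10T/L_0,\qquad\text{where }N=2^i. \tag{5}$$

The arms of $I=(N,2N]$ occupy at most $2N\mathbb E_0n_i\le T/2$ slots in expectation. Use the same two-step perturbation on this $I$. Arms outside $I$ have gap at least $\gamma/4$, and the expected sum in (3) is $O(\gamma^2T/L_0)$. Choosing $\gamma=c'\sqrt{L_0/T}$ gives $\tilde R=\Omega(\sqrt{TL_0})$.

**The term $\log^3K/b$.** Let $b<\infty$ and keep this $I$. For a dyadic subinterval $v$ of $I$, let $h_v$ be $+1$ on its left half, $-1$ on its right half, and zero elsewhere. These Haar functions are orthogonal. For $|v|\ge4$, with halves $v'$ and $v''$, put

$$\psi_v=\frac4{|v|}(h_{v'}-h_{v''}),\qquad \Psi_v(x)=\sum_{j\le x}\psi_v(j).$$

The vectors $\psi_v$ are orthogonal, sum to zero, and satisfy $\|\psi_v\|^2=16/|v|$. The function $\Psi_v$ is a tent of height $1$ on $v'$ and a tent of height $-1$ on $v''$. Thus $h_v\Psi_v$ takes values in $[0,1]$ and has average $1/2$ on $v$.

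For $x\in I$, define

$$\theta^x=-s\sum_{|v|\ge4}h_v(x)\psi_v,\qquad s=c'N\sqrt{L_0/(bT)}.$$

Each $x$ lies in $i-1$ of these intervals, so $\|\theta^x\|_1\le4sL_0$. The partial sum of $\theta^x$ up to $x$ is $-s\sum_vh_v(x)\Psi_v(x)$. It lies in $[-s(i-1),0]$ and has average $-s(i-1)/2$ over $x$. It is therefore at most $-s(i-1)/4$ for at least a third of the points $x$, which we call *good*. For good $x$, arms outside $I$ have gap at least $s(i-1)/(8N)$.

The two orthogonality properties give, for every vector $z$,

$$\frac1N\sum_{x\in I}\langle\theta^x,z\rangle^2=s^2\sum_v\frac{|v|}N\langle\psi_v,z\rangle^2\le\frac{16s^2}N\|z\|^2 .$$

Only the $n_i$ cycles that reach $I$ contribute to the sum in (3). By (4) and (5), its expectation, averaged over good $x$, is $O(bs^2T/(L_0N^2))=O(c'^2)$. Some good $x$ thus satisfies (∗), which gives $\tilde R=\Omega(\sqrt{TL_0^3/b})$.

The largest of the three bounds is $\Omega(\sqrt{T\Phi})$. Lemma 1 transfers it to $R(T)$, since $T\ge c_0K^8$. ∎

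### C. Proof of Lemma 3

We may take $W\le q$ and $d$ to be the actual total and maximum lengths. Use $P=\min\{b,m,\lceil W/d\rceil\}$ parallel lanes. In each cycle, a lane has one bit and $\ell=\lfloor m/P\rfloor$ evaluations. It handles one window $J$ at a time.

Split $J$ into at most $\ell$ parts of size at most $\lceil|J|/\ell\rceil$. In each cycle, monitor a uniformly random age from each part. Let $S$ be the sum of the observed costs, each weighted by the size of its part. Then $\mathbb ES=g(J)$. With $\sigma^2=|J|(1+d/\ell)\ge1$, Hoeffding's inequality bounds each tail of $S-g(J)$ at $x$ by $e^{-2x^2/\sigma^2}$.

**Localization.** Bisect $[0,K]$ for $\lceil\log_2K\rceil$ steps. At a midpoint $t$, follow the majority of $O(\log(KT))$ bits $\mathbf 1\{S>t\}$. Whenever $|t-g(J)|\ge\sigma$, each bit points toward $g(J)$ with probability at least $1-e^{-2}$. After $O(\Lambda)$ cycles we thus have a point $t$ with $|t-g(J)|\le2\sigma$, except with probability $1/(KT^2)$.

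In the idealized run, a point that violates this bound is replaced by $g(J)$. At most $KT$ windows are started within $T$ slots, so the two runs agree with probability at least $1-1/T$.

**Refinement.** Before each further cycle, draw $U$ from the Cauchy density $p(u)=\sigma/(\pi(\sigma^2+(u-t)^2))$. Request the bit $\mathbf 1\{S>U\}$ and compute

$$Y=t+\frac{\mathbf 1\{S>U\}-\mathbf 1\{t>U\}}{p(U)} .$$

Integrating over $U$ gives $\mathbb E[Y\mid S]=S$ and

$$\mathbb E(Y-t)^2=\pi\,\mathbb E\left[\sigma|S-t|+\frac{|S-t|^3}{3\sigma}\right]=O(\sigma^2).$$

The average of $O(1+\sigma^2/s^2)$ copies of $Y$ is the required estimate.

**Scheduling.** Assign each window to the first free lane. The finishing time is at most the total work divided by $P$, plus the longest job. Since $\ell\ge m/(2P)$ and $d\le2W/P$, it is

$$O\left(\frac{(W/P+d)(1+dP/m)}{s^2}+\nu\Lambda\right)=O\left(\frac{W/P+Wd/m}{s^2}+\nu\Lambda\right).$$

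The lemma follows from $W/P\le W/b+W/m+d$ and $W\le q$. ∎

### D. Proof of Lemma 4

A *block* is a dyadic subinterval of $[n]$. For a set $v$, write $f(v)=\min_{i\in v}f(i)$. A point $i\in v$ is *$\eta$-optimal in $v$* if $f(i)\le f(v)+\eta$.

Each routine in Steps 1 and 2 acts on disjoint blocks of common length $d$ and total length $W$, and the blocks share their rounds. Success probabilities refer to each block separately, conditionally on the history before the call. Medians of $O(\log(2/\delta))$ rounds of precision $s/2$ give error at most $s$ with probability at least $1-\delta$. We call this *accuracy $s$ and risk $\delta$*.

**Step 1: two elementary routines.**

*Knockout$(\eta,\delta)$.* Start with one representative in each sub-block of depth $t_0$. By default these are all the single points, so $t_0=\log_2d$. For $t=t_0,\dots,1$, compare the representatives of siblings at depth $t$ with accuracy $\eta/(2t^2)$ and risk $\delta/(2t^2)$. Promote the one that appears smaller.

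Consider the comparisons on the path from the best starting representative to the root. With probability at least $1-\delta$ they are all accurate, and the winner is then within $\eta$ of that representative. Intervals at depth $t$ have length at most $2^{1-t}d$. Hence

$$\text{volume}=O\big(Wt_0^5\eta^{-2}\log(2t_0/\delta)\big),\qquad \text{span}=O\big(d\eta^{-2}\log(2/\delta)\big). \tag{6}$$

*Table$(s,\delta)$.* Each block has a list $z_0<z_1<\cdots$ of at most $\ell$ points, where $\ell\ge2$. Put $r=\lceil\log_2\ell\rceil$. For $t=0,\dots,r-1$, run a round of precision $s/(2\sqrt r)$ on the intervals $(z_{j2^t},z_{(j+1)2^t}]$.

Each $f(z_i)-f(z_0)$ is a sum of differences, with at most one from each round. Their errors are martingale differences, so the sum is estimated with variance at most $s^2/4$. The *entry* of $z_i$ is the median of $O(\log(2/\delta))$ repetitions of this estimate. Each entry has accuracy $s$ and risk $\delta$, and

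$$\text{volume}=O\big(Wr^2s^{-2}\log(2/\delta)\big),\qquad \text{span}=O\big(dr^2s^{-2}\log(2/\delta)\big). \tag{7}$$

**Step 2: the routine Solve$(\varepsilon)$.** Put

$$a=20\lceil\log_2L\rceil^2,\qquad A=2^a\ge L^{20},\qquad B=L^{10},\qquad \eta=\frac{\varepsilon}{1000L}.$$

The input blocks have length $d=A^D$, so $D\le L/a$. View each as an $A$-ary tree whose nodes of height $h$ are its sub-blocks of length $A^h$. If $D=0$, return the single point. Otherwise $L\ge20$, and we proceed as follows.

1. *Sample.* For $h=1,\dots,D$, each node $v$ of height $h$ draws $B$ children uniformly with replacement. Run Knockout$(\eta,1/B)$ on the drawn children, and let $\mathcal R(v)$ be the set of their winners. For a leaf, let $\mathcal R(v)=v$.

2. *Seed.* For $h=1,\dots,D$, draw $j_h$ uniformly from $[D]$ and put $s_h=\varepsilon j_h/(100D)$.
   - For the nodes $v$ of height $h$, and then for those of height $h-1$, run Table$(s_h/16,1/B^2)$ on $\mathcal R(v)$. Let $x(v)$ be the point with the smallest entry.
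   - In each node $v$ of height $h$, run Table$(s_h/8,1/(1000j_h^2))$ on $x(v)$ and the points $x(u)$ of its children. A child $u$ is *seeded* if the entry of $x(u)$ is at least $s_h/2$ below that of $x(v)$.
   - Run Solve$(\varepsilon/4)$ twice on the seeded nodes, and *attach* both outputs to their node.

3. *Lift.* For $h=2,\dots,D$ in order, do the following.
   - In each node $v$ of height $h$, run Table$(\varepsilon/32,1/(4A^2B))$ on $\mathcal R(v)$ and the points attached to the grandchildren of $v$. There are at most $B+3A^2\le4A^2$ points.
   - *Mark* a child of $v$ if it contains one of these attached points whose entry is at least $\varepsilon/8$ below all entries of $\mathcal R(v)$.
   - Run Knockout$(\eta,1/B)$ on the marked nodes, and attach each winner to its node.

4. *Output.* In each root $v$, run Table$(\varepsilon/32,1/(4A^2B))$ on $\mathcal R(v)$ and the points attached to its children. Return the point with the smallest entry.

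**Claim.** *In each block, Solve returns an $\varepsilon$-optimal point with probability at least $3/4$. Its expected volume is at most $c_2L^2W/\varepsilon^2$ and its span is at most $c_2L^3d/\varepsilon^2$, for an absolute constant $c_2$.*

We prove the claim by induction on $D$. The case $D=0$ is trivial.

*Correctness.* Fix a block, and let $v_0\subset\dots\subset v_D$ be the path from one of its minimizers to the root. Condition on the sampling stage and put $y_h=f(\mathcal R(v_h))-f(v_D)$, so that $y_0=0$. An accurate output table loses at most $\varepsilon/16$. It therefore suffices to treat the case $y_D>3\varepsilon/4$.

Let $h_0$ be the last height with $y_{h_0}\le\varepsilon/2$. For $h>h_0$, put

$$\pi_h=\Pr(s_h\le y_h-y_{h-1})\ge\min\{1,\ 100(y_h-y_{h-1})/\varepsilon-1/D\}.$$

These increments of $y$ sum to more than $\varepsilon/4$. So either some $\pi_h$ equals $1$, or $\sum_{h>h_0}\pi_h\ge24$.

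Suppose that $s_h\le y_h-y_{h-1}$. If the table on $\mathcal R(v_{h-1})$ is accurate, then $f(x(v_h))-f(x(v_{h-1}))\ge7s_h/8$. If the two relevant entries of the next table are also accurate, they differ by at least $5s_h/8$, and $v_{h-1}$ is seeded. By induction, one of the two recursive calls then succeeds with probability at least $15/16$.

Thus, given the earlier heights, height $h$ attaches an $\varepsilon/4$-optimal point to $v_{h-1}$ with probability at least $0.9\pi_h$. With probability at least $0.9$, this happens for some $h>h_0$.

Now suppose that $v_{h-1}$ has such a point and $h_0<h<D$. Since $y_{h+1}>\varepsilon/2$, the point is more than $\varepsilon/4$ below $f(\mathcal R(v_{h+1}))$. An accurate lifting table therefore marks $v_h$, and a successful Knockout attaches an $\eta$-optimal point to $v_h$. Repeating the argument, $v_{D-1}$ receives an $\varepsilon/4$-optimal point. The lifting and output calls on this path fail with total probability at most $2D/B$. The overall failure probability is below $1/4$.

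*Few nodes are seeded or marked.* Call a child $u$ of $v$ *exceptional* if $f(u)<f(\mathcal R(v))-\eta$. By symmetry, a uniformly random child is strictly better than all $B$ drawn children with probability at most $1/(B+1)$. Knockout fails on the best drawn child with probability at most $1/B$. The expected fraction of exceptional children is therefore at most $2/B$.

If the lifting table is accurate, a marked child has $f(u)\le f(\mathcal R(v))-\varepsilon/16$ and is exceptional. The expected marked fraction at each height is thus at most $3/B$.

If the table on $\mathcal R(v)$ and the two compared entries are accurate, a seeded child has

$$f(u)\le f(x(v))-s_h/4\le f(\mathcal R(v))-s_h/8 .$$

It is exceptional because $s_h/8>\eta$. The expected seeded fractions, summed over all heights, are therefore at most

$$\frac{3D}B+\sum_{h=1}^D\mathbb E\frac2{1000j_h^2}\le\frac{3D}B+\frac{\pi^2}{3000}\le\frac1{200}. \tag{8}$$

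*Volume.* We count expected volume in units of $W/\varepsilon^2$.

- By (6), a Knockout on a fraction $\varphi$ of the total length costs $O(\varphi L^8)$. All Knockouts together cost $O(D(B/A+3/B)L^8)=O(1)$.
- By (7), the seeding tables at height $h$ cost $O\big((\log^3L+a^2\log(2j_h))D^2/j_h^2\big)$. Averaging over $j_h$ gives $O(a^2D)$, and summing over $h$ gives $O(a^2D^2)=O(L^2)$.
- The lifting and output tables cost $O(Da^3)=O(L^2)$.
- By induction and (8), the recursive calls cost at most $2\cdot16c_2L^2/200<c_2L^2/2$.

The induction closes for large $c_2$.

*Span.* By (6) and (7), the non-recursive calls at height $h$ have span $O(L^3A^h/\varepsilon^2)$. These sum to $O(L^3d/\varepsilon^2)$. The recursive calls add at most $32c_2L^3\varepsilon^{-2}\sum_{h<D}A^h\le c_2L^3d/(2\varepsilon^2)$. This proves the claim.

**Step 3: the routine Minimize$(\varepsilon,\delta)$.** Consider one block of length $n'$. Let $D$ be the largest nonnegative integer with $A^{D+1}\le n'$, or zero if there is none. Run Solve$(\varepsilon/4)$ on the sub-blocks of length $A^D$. Then run Knockout$(\varepsilon/4,1/8)$ from their outputs, for which $t_0\le2a$.

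The result is $\varepsilon/2$-optimal with probability at least $5/8$. The expected volume is $O((L^2+a^6)n'/\varepsilon^2)=O(L^2n'/\varepsilon^2)$. The span is $O(n'/\varepsilon^2)$, because either $D=0$ or $L^3A^D\le n'$. Abort with an arbitrary output before the volume exceeds eight times the bound on its expectation. By Markov's inequality, the success probability remains at least $1/2$.

Repeat this $r=\lceil\log_2(2/\delta)\rceil$ times. Run Table$(\varepsilon/4,\delta/(2r))$ on the outputs and return the point with the smallest entry. It is $\varepsilon$-optimal with probability at least $1-\delta$. The volume and span obey the bounds of the lemma with $n'$ in place of $n$.

**Step 4: moving to the right.** Let $I_0=[n]$. Obtain $z_0$ from Minimize$(\varepsilon,\delta/4)$ on $I_0$, and call it *accepted*. For $t=1,\dots,\log_2n$, do the following.

- Obtain $z_t$ from Minimize$(\varepsilon,\delta/(8t^2))$ on the right half of $I_{t-1}$.
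- Estimate $f(z_t)-f(z_{t-1})$ with accuracy $\varepsilon/(2t^2)$ and risk $\delta/(8t^2)$. Let $e_t$ be the sum of the first $t$ such estimates.
- If $e_t\le6\varepsilon$, accept $z_t$ and let $I_t$ be the right half of $I_{t-1}$. Otherwise let $I_t$ be the left half.

Return the largest accepted point.

With probability at least $1-\delta$, all these calls succeed. Then $e_t$ is within $\varepsilon$ of $f(z_t)-f(z_0)$, so every accepted point has value at most $\min f+8\varepsilon$.

Let $f(i)\le\min f+4\varepsilon$. Whenever $i$ lies in the right half of $I_{t-1}$, we have $f(z_t)\le f(z_0)+5\varepsilon$, and $z_t$ is accepted. The final one-point interval is therefore not to the left of $i$. That point is the left end of $I_t$ for the last accepted $z_t$, so $i\le z_t$. This proves (1).

Iteration $t$ works on a block of length $2^{-t}n$, and $|z_t-z_{t-1}|\le4\cdot2^{-t}n$. Its other cost factors grow polynomially in $t$, so the total volume and span are as stated. ∎

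### E. Proof of Theorem 5

Take $M=1$. Every gap is at most $1+C$, so passing to the idealized run of Lemma 3 changes $\tilde R$ by at most $1+C$. We analyze that run.

**Each phase has enough cycles.** In step (c), a difference $f(j)-f(i)$ is a known number plus the value of the window $(x_i,x_j]$. This window has at most $2w(j-i)$ ages, and empty windows need no measurement. Since all rounds have $s\le\varepsilon$, the number of measured windows is at most $\varepsilon^2$ times the volume. By Lemma 3, step (c) takes

$$O\big((w/b+\Lambda\varepsilon^2)\cdot\text{volume}+w(1+N/m)\cdot\text{span}\big)$$

cycles. We have $nw=O(N)$ and $n=O(1/\Delta_p)$, so Lemma 4 bounds this by the order given in (2). The two evaluations take $O((\phi_N/(N\Delta_p^2)+\Lambda)\log(2/\delta_p))$ cycles. Thus $n_{N,p}$ cycles suffice for large $c$.

**Evaluation errors.** For $x\ge1$, Chebyshev's inequality shows that one round misestimates $\mu_k$ by more than $x\Delta_p$ with conditional probability at most $1/(100x^2)$. The median of the $r$ rounds does so with probability at most $(5x)^{-r}\le\delta_p/(2x^2)$.

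Let $\xi$ be the amount by which the larger of a phase's two evaluation errors exceeds $\Delta_p$, or zero if it does not. Given the history before the phase,

$$\Pr(\xi>0)\le\delta_p,\qquad\mathbb E\xi\le\delta_p\Delta_p. \tag{9}$$

Let $q^+$ and $I$ be the ceiling and index after the phase. Step (e) always gives

$$\mu_{q^+}\le\mu_q+5\Delta_p+2\xi,\qquad \mu_{q^+}-3\Delta_p-\xi\le I\le\mu_{q^+}-\Delta_p+\xi. \tag{10}$$

**The group of $k^*$.** Every initial ceiling has gap at most $2$. Since $C(k^*)/k^*\le\lambda\le1+\min_lC(l)/l$, the group of $k^*$ is retained and its initial ceiling is at least $k^*$. Say that a phase *fails* if $\xi>0$ or (1) is violated. This has conditional probability at most $2\delta_p$.

Suppose that phase $p$ of this group starts with

$$q\ge k^*,\qquad\mu_q\le\lambda+2\Delta_p, \tag{11}$$

and does not fail. Then $|\hat\mu_q-\lambda|\le3\Delta_p$. Put $F(k)=\beta_k+G(k)$. For $k\in[N,q]$,

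$$\big|F(k)-F(k^*)-k(\mu_k-\lambda)\big|=|\hat\mu_q-\lambda|\,|k-k^*|\le3\Delta_pN/36=\varepsilon. \tag{12}$$

In particular, $F(k^*)\le\min F+\varepsilon$. Within a cell, $\beta$ varies by at most $\varepsilon$, so $G(k^*)$ is within $2\varepsilon$ of the minimum of $G$ on its cell. The arm $x$ kept from that cell therefore satisfies

$$x\ge k^*,\qquad F(x)\le F(k^*)+3\varepsilon\le\min f+4\varepsilon .$$

By (1), $q'\ge k^*$ and $F(q')\le F(k^*)+11\varepsilon$. Then (12) gives $\mu_{q'}\le\lambda+12\varepsilon/N=\lambda+\Delta_p$. Hence $q'$ passes the test in step (e), the new index is at most $\lambda$, and (11) holds for phase $p+1$.

If the first failure occurs in phase $p$, then (11) holds at its start. By (10), every later index of the group is at most $\lambda+12\Delta_p+3\sum_{p'}\xi_{p'}$. At all times, this group's index is therefore at most $\lambda+Z$, where

$$Z=\sum_p\big(12\Delta_p\mathbf 1\{\text{phase }p\text{ fails}\}+3\xi_p\big)$$

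and the sum is over its completed phases. By (9) and the bound on the failure probability, $\mathbb EZ\le27\sum_p\delta_p\Delta_p=O(\Delta_*)$.

**Summing the regret.** Let $t_{N,p}\le2Nn_{N,p}$ be the length in slots of phase $p$ of group $N$. Ceilings never increase and $n_{N,p+1}\le4n_{N,p}$, so $t_{N,p+1}\le4t_{N,p}$.

A group starts phase $p+1$ only when its index is the smallest, and hence at most $\lambda+Z$. By (10), the arm it then pulls has gap at most $Z+3\Delta_p+\xi_{N,p}$. The length of a phase, and whether it ends by slot $T$, are known at its start. Applying (9) gives

$$\tilde R(T)\le T\,\mathbb EZ+2\sum_Nt_{N,0}+16\,\mathbb E\sum_{\text{completed }(N,p)}t_{N,p}\Delta_p .$$

The first term and the phases with $\Delta_p\le\Delta_*$ contribute $O(T\Delta_*)$. The remaining phases, including phase $0$, contribute at most a constant times

$$\sum_N\ \sum_{p:\,\Delta_p>\Delta_*}\left(\frac{\phi_N}{\Delta_p}+N\Lambda L^2\right)\log^2\frac{4\Delta_p^2}{\Delta_*^2}=O\left(\frac\Phi{\Delta_*}+K\log^7(KT)\right).$$

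Here we used $\sum_N\phi_N=O(\Phi)$ and $\sum_NN=O(K)$.

Now $T\Delta_*\le\sqrt{T\Phi}$ and $\Phi/\Delta_*\le\sqrt{T\Phi}+2\Phi$, with $\Phi=O(K)$. Treating $T\le K^4$ and $T>K^4$ separately gives $K\log^7(KT)=O(\sqrt T+K\log^7K)$. Lemma 1 and rescaling by $M$ prove the upper bound. Together with Proposition 2, it gives the minimax statement. ∎
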